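\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Easy and Hard Composite Losses in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{composite loss} applies a fixed combining function to the values that an adversary has assigned to the player's most recent actions. Dekel, Ding, Koren and Peres showed in 2014 that, under bandit feedback, the minimax policy regret grows like $\sqrt T$ for linear combining functions and like $T^{2/3}$ for the minimum and the maximum. They left open which combining functions are hard. We answer this question for every bounded combining function, every finite memory and every set of values. We first show that if the combining function is a function of the last value plus a \emph{telescoping} term, then a stable algorithm has policy regret $O(\sqrt{kT})$ with $k$ actions. We then show that every other combining function is hard, even when the player sees the values themselves, because a suitable distribution over response functions exactly reproduces an opponent who charges for switching. The minimax policy regret is therefore $O(1)$, $\Theta(\sqrt{kT})$ or $\widetilde\Theta(k^{1/3}T^{2/3})$, and one explicit identity decides whether the last case holds. The easy functions include all additive functions and some that are not additive.
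\end{abstract}

\section{Introduction}
\label{sec:intro}

Many online decisions have effects that outlast the round in which they are made. An advertisement shown today influences tomorrow's purchases, and the response to a treatment depends on the last few doses. Such a problem can be modeled as a game of $T$ rounds. In round $t$ a player picks an action $x_t\in[k]=\{1,\dots,k\}$ and suffers a loss $f_t(x_{1:t})\in[0,1]$, where $x_{1:t}=(x_1,\dots,x_t)$. In the \emph{bandit setting} this loss is all that she observes. Since losses depend on past actions, the natural benchmark is the loss she would have suffered by using one action from the start. This gives the \emph{policy regret} of \citet{adt12},
\begin{equation}
\label{eq:regret}
P(T)=\E\left[\sum_{t=1}^T f_t(x_{1:t})\right]-\min_{i\in[k]}\sum_{t=1}^T f_t(i,\dots,i).
\end{equation}

Suppose that $f_t$ depends only on the last $m+1$ actions. For $m=0$ the optimal regret is of order $\sqrt{kT}$. For any fixed $m$, regret of order $k^{1/3}T^{2/3}$ is achievable \citep{adt12}, and this is optimal up to a logarithm when each change of action has a cost \citep{ddkp14a}. Problems with rate $\sqrt T$ are called \emph{easy}, and those with rate $T^{2/3}$ are called \emph{hard}.

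To understand what makes memory hard, \citet{ddkp14b} introduced a model with no explicit charge for switching. Before the game, the adversary assigns a value $v_t(i)$ to each action $i$ in each round $t$. A fixed \emph{combining function} $g$ turns the values of the recent actions into a \emph{composite loss},
\begin{equation}
\label{eq:composite}
f_t(x_{1:t})=g\bigl(v_{t-m}(x_{t-m}),\dots,v_t(x_t)\bigr).
\end{equation}
They proved that linear combining functions are easy and that the minimum and the maximum are hard. They posed the characterization of the hard combining functions as an open problem. Later work showed that sums of functions of single values are easy \citep{cgm18,cccgm22}. To our knowledge no general criterion has been found, and it was not known whether rates strictly between $\sqrt T$ and $T^{2/3}$ occur.

In this paper we give the characterization (Theorem~\ref{thm:main}). Call $g$ \emph{telescoping} if it can be written as
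\begin{equation}
\label{eq:tele}
g(z_0,\dots,z_m)=\phi(z_m)+h(z_0,\dots,z_{m-1})-h(z_1,\dots,z_m).
\end{equation}
A combining function is hard if and only if it is not telescoping. For a telescoping function the minimax regret is of order $\sqrt{kT}$, unless $\phi$ is constant, in which case it is bounded. We assume nothing about $g$ beyond boundedness, and the values may come from any set.

Our approach adapts two ideas from the study of policy regret in repeated games by \citet{admm18}. The first is that the gap between external regret and policy regret can be paid for by the \emph{on average stability} of a learning algorithm. In their setting the stable algorithm is the opponent's. Here it is the player's own. The telescoping term corrupts every observation, but its total effect is proportional to the distance traveled by her mixed strategy. This gives the upper bound (Theorem~\ref{thm:easy}).

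The second idea is to describe a reacting opponent by a \emph{distribution over functions} of the player's action, and to pass between such distributions and the Markov processes of play that they induce. The maps $v_t$ are functions of this kind. We first design a reacting opponent who makes every switch costly, and then construct a distribution over the maps $v_t$ that induces exactly the same play (Theorem~\ref{thm:realize}). Each map sees only one action, so the reaction to a switch must be stored in correlations between successive maps. As a result, bandits with switching costs embed into every composite problem that is not telescoping (Theorem~\ref{thm:hard}).

Finally, we compare the criterion with linearity (Corollary~\ref{cor:examples}). A symmetric combining function is hard unless it is additive, and any continuous nonaffine function of a moving average is hard. On the other hand,
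\begin{equation}
\label{eq:minmax}
g(z_0,z_1,z_2)=\tfrac12\min(z_0,z_1)+\tfrac12\max(z_1,z_2)
\end{equation}
is easy, although it is not additive and each of its two terms is hard.

\section{Related work}
\label{sec:related}

Losses with memory were studied under full information by \citet{mosw02}. \citet{adt12} treated bandit feedback and obtained the general $T^{2/3}$ upper bound by playing in batches. \citet{cds13} proved a lower bound of this order for switching costs with losses that may drift over an unbounded range, and \citet{ddkp14a} proved it for bounded losses. Extensions cover movement costs \citep{klm17} and feedback graphs \citep{amm19}. Recent work on adaptive opponents considers repeated games \citep{loyz26} and partially observable Markov games \citep{a26}, which are different models from ours.

The closest work is that of \citet{ddkp14b}. Their lower bounds also create an implicit switching cost, using perturbations tailored to the minimum and the maximum. Our construction applies to an arbitrary interaction and uses the switching cost bound as a black box. On the algorithmic side, \citet{cgm18} and \citet{cccgm22} handle losses that are split additively over later rounds, by running a stable bandit algorithm at randomized update times. Coin tosses that decide when to hold an action and when to update also appear in the blinded bandit of \citet{dhk14}. Our algorithm uses these devices together with the INF algorithm of \citet{ab09}. The new points are that they work for telescoping functions that are not additive, and that no algorithm has rate $\sqrt T$ for any other function.

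Classifications of minimax rates are known for partial monitoring \citep{bfprs14} and for feedback graphs \citep{acdk15}. In those models the structure of the feedback determines the rate. For composite losses the rate is the same whether the player sees losses or values. Expressions like the last two terms of \eqref{eq:tele} are called coboundaries in dynamical systems \citep{l72}, and Lemma~\ref{lem:structure} is an elementary statement in that tradition.

\section{Policy regret under telescoping versus interacting losses}
\label{sec:tele}

\paragraph{Game definition:} Fix integers $k\ge2$, $m\ge1$ and $T>m$, a nonempty set $V$, and a function $g:V^{m+1}\to[0,1]$. The model of \citet{ddkp14b} has $V=[0,1]$. The adversary chooses $v_1,\dots,v_T:[k]\to V$ in advance. The loss is given by \eqref{eq:composite} for $t>m$ and is zero for $t\le m$. Under \emph{loss feedback} the player observes $f_t(x_{1:t})$ after round $t$. Under \emph{value feedback} she observes $v_t(x_t)$, from which she can compute her losses. We write $P^*(g,k,T)$ for the infimum over randomized players of the supremum of \eqref{eq:regret} over $v_1,\dots,v_T$. Our upper bounds use only loss feedback and our lower bounds allow value feedback, so all results hold in both models.

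\begin{definition}
\label{def:tele}
Let $\phi(z)=g(z,\dots,z)$. The function $g$ is \emph{telescoping} if there is a function $h:V^m\to\R$ such that \eqref{eq:tele} holds for all $z_0,\dots,z_m\in V$.
\end{definition}

Our main result is the following. Throughout, $C$ is an absolute constant, and $\beta_g$ and $C_g$ are positive constants that depend only on $g$ and may change between occurrences.

\begin{theorem}
\label{thm:main}
Let $g:V^{m+1}\to[0,1]$ be arbitrary and let $T\ge3mk$.
\begin{enumerate}
\item[(i)] If $g$ is telescoping and $\phi$ is constant, then $0\le P^*(g,k,T)\le2m$.
\item[(ii)] If $g$ is telescoping and $\phi$ is not constant, then
\[
\beta_g\sqrt{kT}-3m\;\le\; P^*(g,k,T)\;\le\;13\sqrt{mkT}+2m.
\]
\item[(iii)] If $g$ is not telescoping, then
\[
\beta_g\frac{k^{1/3}T^{2/3}}{\log T}-C_g\;\le\; P^*(g,k,T)\;\le\; C(mk)^{1/3}T^{2/3}.
\]
\end{enumerate}
\end{theorem}

The condition is easier to interpret in terms of total loss. Fix any $e\in V$. For a sequence $z\in V^{\mathbb Z}$ that equals $e$ at all but finitely many positions, let
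\[
G(z)=\sum_{t\in\mathbb Z}\bigl(g(z_{t-m},\dots,z_t)-\phi(e)\bigr).
\]
This sum has finitely many nonzero terms and is invariant under shifts. We apply $G$ to a finite word by padding it with $e$ on both sides.

\begin{definition}
\label{def:lag}
A lag $d\ge1$ \emph{interacts} if there are such a sequence $z$ and values $a,a',b,b'\in V$ with
\begin{equation}
\label{eq:mixed}
G(z^{a,b})-G(z^{a,b'})-G(z^{a',b})+G(z^{a',b'})\ne0,
\end{equation}
where $z^{a,b}$ is $z$ with $a$ written at position $0$ and $b$ at position $d$.
\end{definition}

We call the left side of \eqref{eq:mixed} a mixed difference. No lag larger than $m$ interacts, since no window of length $m+1$ contains both positions.

\begin{lemma}
\label{lem:structure}
The function $g$ is telescoping if and only if no lag interacts. In that case \eqref{eq:tele} holds with
\begin{equation}
\label{eq:h}
h(z_1,\dots,z_m)=\sum_{j=1}^m g(z_j,\dots,z_m,\underbrace{e,\dots,e}_{j})\in[0,m].
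\end{equation}
\end{lemma}

Thus one tests $g$ by substituting \eqref{eq:h} into \eqref{eq:tele}. If the test succeeds, the player's total loss is within $m$ of $\sum_{t>m}\phi(v_t(x_t))$, which has no memory. Under loss feedback she need not be able to observe the terms of this sum. She can, however, observe the composite loss of a constant action by holding that action for long enough. The algorithm below learns from those observations alone.

\paragraph{Algorithm of the player:} Divide the rounds into $N=\lceil T/(2m)\rceil$ blocks $J_1,\dots,J_N$ of length $2m$, truncating the last at time $T$. Let $\xi_0,\dots,\xi_N$ be independent fair bits. The player draws actions $X_j\sim p_j$ with fresh randomness. In the first $m$ rounds of $J_j$ she plays $X_j$. In the remaining rounds she plays $X_j$ if $\xi_j=1$ and $X_{j+1}$ if $\xi_j=0$. Put
\[
F_j(i)=\sum_{t\in J_j}f_t(i,\dots,i),\qquad \cE_j=\{\xi_{j-1}=0,\ \xi_j=1\}.
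\]
On $\cE_j$ every loss in $J_j$ involves only the action $X_j$, so she observes $F_j(X_j)$. She forms the estimate and update
\begin{equation}
\label{eq:update}
\widehat F_j(i)=\frac{4F_j(i)}{p_j(i)}\,\one[\cE_j,\ X_j=i],\qquad
r_{j+1}(i)=\Bigl(r_j(i)^{-1/2}+\eta\widehat F_j(i)-\nu_j\Bigr)^{-2}.
\end{equation}
Here $r_0=r_1$ is uniform, and $\nu_j\ge0$ is the number that keeps all the parentheses positive and makes $r_{j+1}$ a probability vector. Finally, $p_j=r_{j-1}$. In particular $p_{j+1}$ is available at the start of $J_j$.

\begin{theorem}
\label{thm:easy}
If $g$ is telescoping, the algorithm with $\eta=1/(3\sqrt{mT})$ satisfies $P(T)\le13\sqrt{mkT}+2m$. It needs no knowledge of $g$ other than $m$.
\end{theorem}

The algorithm has small external regret for the vectors $F_j$. What the player actually pays differs from these vectors by a telescoping sequence. After summation by parts, the difference is of order $m$ times the total expected movement of $p_j$, which stability controls.

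\section{Hidden switching costs}
\label{sec:hidden}

We now assume that $g$ is not telescoping. The first step removes the dependence on the memory length. We let $d$ be the largest interacting lag and freeze the values in all rounds that are not multiples of $d$. Only neighboring free values then interact.

For a finite set $W$, the symbols $\E_a$ and $\E_b$ denote uniform averages over $a\in W$ and $b\in W$. All densities are taken with respect to the uniform distribution.

\begin{lemma}
\label{lem:chain}
There are a word $w\in V^{d-1}$, a set $W\subseteq V$ with at most four elements, and functions $A:W\to\R$ and $I:W^2\to\R$ satisfying
\[
\E_bA(b)=0,\qquad \E_aI(a,\cdot)=0,\qquad \E_bI(\cdot,b)=0,\qquad I\not\equiv0,
\]
with the following property. Let $T\ge2m$, $n=\lfloor T/d\rfloor$ and $M(a,b)=A(b)+I(a,b)$. For $y\in W^n$, let $L(y)$ be the total loss of a player whose $T$ values are $w\,y_1\,w\,y_2\cdots w\,y_n\,e\cdots e$. Then there is a number $L_0$, independent of $y$, such that
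\[
\Bigl|L(y)-L_0-\sum_{s=2}^nM(y_{s-1},y_s)\Bigr|\le C_g .
\]
\end{lemma}

From now on $x_s$ denotes the action in the $s$-th free round, and $\chi_s=\one[x_s\ne x_{s-1}]$. Since $\E_bM(a,b)=0$, a uniformly distributed value costs nothing on average. If the value after $a$ has density $1+\theta I(a,\cdot)$, its expected cost is $\theta\,\omega(a)$, where
\[
\omega(a)=\E_b\bigl[I(a,b)M(a,b)\bigr],\qquad \gamma:=\E_a\omega(a)=\E_a\E_bI(a,b)^2>0.
\]
This suggests applying a positive tilt $\theta$ whenever the player switches. But $\omega(a)$ can be negative, and the player sees $a$ before deciding, so she could wait for a value at which switching is profitable. We cancel the dependence on $a$ by a second tilt one step later, which she cannot avoid by switching again. Set
\[
\psi(a)=5\Bigl(1-\frac{\omega(a)}\gamma\Bigr),\qquad
\epsilon=\frac1{4\|I\|_\infty(1+\|\psi\|_\infty)},\qquad
\kappa=\frac{\epsilon\gamma}{50},
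\]
and note that $\E_a\psi(a)=0$. Hidden random labels keep the different tilts from overlapping.

\begin{definition}
\label{def:opponent}
Let $\lambda_1,\dots,\lambda_n\in[0,1]^k$. The \emph{reacting opponent for $\lambda$} draws independent uniform labels $\rho_1,\dots,\rho_n\in\{1,\dots,5\}$, which the player does not see. After the player chooses $x_s$, it shows her a value $y_s\in W$ drawn with density $q_s$. Here $q_1\equiv1$, and for $s\ge2$ we have $q_s(b)=1+\theta_sI(y_{s-1},b)$, where
\[
\theta_s=\begin{cases}
\epsilon\chi_s & \text{if }(\rho_{s-1},\rho_s)=(1,2),\\[2pt]
\epsilon\chi_{s-1}\,\psi(y_{s-2})/q_{s-1}(y_{s-1}) & \text{if }s\ge3\text{ and }(\rho_{s-2},\rho_{s-1},\rho_s)=(1,2,3),\\[2pt]
\tfrac\epsilon2\,\lambda_{s-1}(x_{s-1}) & \text{if }(\rho_{s-1},\rho_s)=(4,5),\\[2pt]
0&\text{otherwise.}
\end{cases}
\]
\end{definition}

In the first and third cases $|q_s-1|\le1/4$. Hence in the second case $|q_s-1|\le1/3$. So every $q_s$ is a density with values in $[1/2,2]$.

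\begin{lemma}
\label{lem:cost}
Against the reacting opponent for $\lambda$, every player satisfies
\[
\E\sum_{s=2}^nM(y_{s-1},y_s)\;\ge\;\kappa\,\E\left[\sum_{s=1}^n\lambda_s(x_s)+\sum_{s=2}^n\chi_s\right]-C_g .
\]
For the player who always chooses $i$, the left side is at most $\kappa\sum_{s=1}^n\lambda_s(i)$.
\end{lemma}

\subsection{Realization by a distribution over functions}

The reacting opponent is not a legal adversary, because it looks at the player's past actions. The next theorem replaces it by one who commits to everything in advance.

\begin{theorem}
\label{thm:realize}
For every $\lambda$ there is a distribution $\pi_\lambda$ over sequences of functions $Y_1,\dots,Y_n:[k]\to W$ with the following property. For every player, the transcript $(x_s,Y_s(x_s))_{s\le n}$ under $\pi_\lambda$ has the same law as the transcript $(x_s,y_s)_{s\le n}$ against the reacting opponent for $\lambda$.
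\end{theorem}

The construction splits the actions at random into two groups. It correlates the current value of each group with the next value of the other group. A player who stays in one group sees uniform values, while a player who crosses between groups sees the tilted law.

Let $S(k,n)$ be the minimax regret of bandits with unit switching costs. That is, $S(k,n)$ is the infimum, over players who observe only $\lambda_s(x_s)$, of
\begin{equation}
\label{eq:switch}
\sup_\lambda\ \left\{\E\left[\sum_{s=1}^n\lambda_s(x_s)+\sum_{s=2}^n\chi_s\right]-\min_i\sum_{s=1}^n\lambda_s(i)\right\}.
\end{equation}

\begin{theorem}
\label{thm:hard}
If $g$ is not telescoping, then $P^*(g,k,T)\ge\kappa\,S(k,\lfloor T/d\rfloor)-C_g$ for all $k\ge2$ and $T\ge2m$, even under value feedback.
\end{theorem}

\subsection{Sketch of proof of the main result}

Lemma~\ref{lem:structure} gives two cases. If no lag interacts, the total loss is that of an ordinary bandit problem with losses $\phi(v_t(i))$, up to an error of order $m$. This gives part (i) and the lower bound in part (ii), and Theorem~\ref{thm:easy} gives the matching upper bound.

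If some lag interacts, Lemma~\ref{lem:chain} reduces the game to memory one and at most four values. Lemma~\ref{lem:cost} shows that the reacting opponent charges both for $\lambda$ and for switches, and Theorem~\ref{thm:realize} makes this opponent legal. The opponent consults $\lambda$ only at the actions played, so a bandit algorithm can simulate it. This proves Theorem~\ref{thm:hard}, and the known bound on $S(k,n)$ gives the lower bound in part (iii). The upper bound in part (iii) is the batching argument of \citet{adt12}. Complete proofs are in the supplementary material.

\subsection{Relation of telescoping to linearity}

Call $g$ \emph{additive} if $g(z_0,\dots,z_m)=\sum_jg_j(z_j)$ for some functions $g_j$. Additive functions have no interacting lag. In several familiar classes they are the only telescoping functions, but this fails in general.

\begin{corollary}
\label{cor:examples}
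\leavevmode
\begin{enumerate}
\item[(a)] If $m=1$, or if $g$ is symmetric in its arguments, then $g$ is hard if and only if it is not additive.
\item[(b)] Let $V=[0,1]$ and $g(z)=u(\sum_j\alpha_jz_j)$, where $u$ is continuous and at least two of the $\alpha_j$ are nonzero. Then $g$ is hard if and only if $u$ is not affine on the range of the sum.
\item[(c)] The function \eqref{eq:minmax} on $[0,1]^3$ is easy and is not additive.
\end{enumerate}
\end{corollary}

For example, the product, the geometric mean and the median of three values are hard. So are the minimum and the maximum when the values are restricted to $\{0,1\}$. Section~\ref{sec:example} works through the construction for the minimum of two bits.

\section{Discussion}

We have determined the minimax rate for every bounded combining function with finite memory. The problem is hard exactly when two values interact in the total loss. Interactions inside a single round's loss are harmless if they cancel over time. Part (iii) of Theorem~\ref{thm:main} has a gap of a factor $\log T$, inherited from the switching cost bound that we cite. By Theorem~\ref{thm:hard}, any improvement of that bound transfers to all hard combining functions. We have not optimized the dependence on $g$, and it would be useful to know the horizon at which a weak interaction begins to dominate.

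Other questions arise if the model is widened. Our lower bound lets the adversary give any value to any action. If each action has its own set of admissible values, as in a matrix game against an opponent who chooses response functions, the upper bounds still hold but the lower bounds may fail. Do only three rates occur in that setting? The same question can be asked for combining functions with infinite, fading memory.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2015)]{acdk15}
N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren.
Online learning with feedback graphs: Beyond bandits. In \emph{COLT}, 2015.

\bibitem[Arora(2026)]{a26}
R.~Arora.
Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.

\bibitem[Arora et~al.(2012)]{adt12}
R.~Arora, O.~Dekel, and A.~Tewari.
Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.

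\bibitem[Arora et~al.(2018)]{admm18}
R.~Arora, M.~Dinitz, T.~V. Marinov, and M.~Mohri.
Policy regret in repeated games. In \emph{NeurIPS}, 2018. arXiv:1811.04127.

\bibitem[Arora et~al.(2019)]{amm19}
R.~Arora, T.~V. Marinov, and M.~Mohri.
Bandits with feedback graphs and switching costs. In \emph{NeurIPS}, 2019.

\bibitem[Audibert and Bubeck(2009)]{ab09}
J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Audibert et~al.(2014)]{abl14}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi.
Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1), 2014.

\bibitem[Auer et~al.(2002)]{acfs02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bart\'ok et~al.(2014)]{bfprs14}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari.
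Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Cesa-Bianchi et~al.(2013)]{cds13}
N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir.
Online learning with switching costs and other adaptive adversaries. In \emph{NIPS}, 2013.

\bibitem[Cesa-Bianchi et~al.(2018)]{cgm18}
N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour.
Nonstochastic bandits with composite anonymous feedback. In \emph{COLT}, 2018.

\bibitem[Cesa-Bianchi et~al.(2022)]{cccgm22}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, C.~Gentile, and Y.~Mansour.
Nonstochastic bandits with composite anonymous feedback. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Dekel et~al.(2014a)]{ddkp14a}
O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres.
Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, pages 459--467, 2014.

\bibitem[Dekel et~al.(2014b)]{ddkp14b}
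O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres.
Online learning with composite loss functions. In \emph{COLT}, 2014.

\bibitem[Dekel et~al.(2014c)]{dhk14}
O.~Dekel, E.~Hazan, and T.~Koren.
The blinded bandit: Learning with adaptive feedback. In \emph{NIPS}, 2014.

\bibitem[Koren et~al.(2017)]{klm17}
T.~Koren, R.~Livni, and Y.~Mansour.
Multi-armed bandits with metric movement costs. In \emph{NIPS}, 2017.

\bibitem[Liu et~al.(2026)]{loyz26}
M.~Liu, A.~Ozdaglar, T.~Yu, and K.~Zhang.
Regret minimization with adaptive opponents in repeated games. arXiv:2606.06486, 2026.

\bibitem[Liv\v{s}ic(1972)]{l72}
A.~N. Liv\v{s}ic.
Cohomology of dynamical systems. \emph{Mathematics of the USSR-Izvestiya}, 6(6), 1972.

\bibitem[Merhav et~al.(2002)]{mosw02}
N.~Merhav, E.~Ordentlich, G.~Seroussi, and M.~J. Weinberger.
On sequential strategies for loss functions with memory. \emph{IEEE Transactions on Information Theory}, 48(7):1947--1958, 2002.

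\end{thebibliography}

\clearpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs of results from Section~\ref{sec:tele}}

We repeatedly use the following observation.
\begin{quote}
$(\star)$ Let $U$ and $U'$ be disjoint finite sets of positions, and suppose that no distance between a point of $U$ and a point of $U'$ is an interacting lag. Then the change in $G$ caused by a given rewriting of the entries in $U$ does not depend on the entries in $U'$.
\end{quote}
For singletons this is Definition~\ref{def:lag} together with shift invariance. The general case follows by changing one entry at a time.

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
If \eqref{eq:tele} holds, then $G(z)=\sum_t(\phi(z_t)-\phi(e))$, so no lag interacts.

Conversely, suppose that no lag interacts. Let $a^n$ be the word consisting of $n$ copies of $a$. By $(\star)$, $G(a^n)=nG(a)$. By the definition of $G$, we also have $G(a^n)=n(\phi(a)-\phi(e))+O(m)$. Letting $n\to\infty$ gives $G(a)=\phi(a)-\phi(e)$. A second use of $(\star)$ now gives
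\[
G(z_0\cdots z_m)-G(z_0\cdots z_{m-1})=\phi(z_m)-\phi(e).
\]
We evaluate the left side directly, with $h$ as in \eqref{eq:h}. Windows ending before position $m$ cancel. The remaining windows of the first word contribute
\[
g(z_0,\dots,z_m)+h(z_1,\dots,z_m)-(m+1)\phi(e),
\]
and those of the second contribute $h(z_0,\dots,z_{m-1})-m\phi(e)$. Substituting yields \eqref{eq:tele}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
We first bound the external regret for the vectors $F_j\in[0,2m]^k$. The distribution $p_j=r_{j-1}$ depends only on bits and draws with index at most $j-2$. Hence $(p_j,X_j)$ is independent of $\cE_j$, which has probability $1/4$. It follows that
\begin{equation}
\label{eq:moments}
\E[\widehat F_j(i)\mid p_j]=F_j(i),\qquad
\E[\widehat F_j(i)^2\mid p_j]\le\frac{16m^2}{p_j(i)}.
\end{equation}
The events $\cE_{j-1}$ and $\cE_j$ are disjoint. So if $j\ge2$ and $\widehat F_j\ne0$, then $\widehat F_{j-1}=0$ and $r_j=r_{j-1}$. Since also $r_1=r_0$,
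\begin{equation}
\label{eq:nodelay}
r_j=p_j\quad\text{whenever }\widehat F_j\ne0 .
\end{equation}
Write $\bar p_j=\E p_j$. Apply Lemma~\ref{lem:inf} to the vectors $\widehat F_j$ and take expectations. Using \eqref{eq:moments}, \eqref{eq:nodelay} and $\sum_i\sqrt{p_j(i)}\le\sqrt k$, we obtain for every $i$
\begin{equation}
\label{eq:external}
\sum_{j=1}^N\ip{\bar p_j}{F_j}-\sum_{j=1}^NF_j(i)\le\frac{2\sqrt k}\eta+16\eta Nm^2\sqrt k .
\end{equation}

Next we prove stability. Since $\nu_j\ge0$,
\[
r_{j+1}(i)\ge r_j(i)\Bigl(1+\eta\sqrt{r_j(i)}\,\widehat F_j(i)\Bigr)^{-2}\ge r_j(i)\bigl(1-2\eta\widehat F_j(i)\bigr).
\]
Thus the total variation distance satisfies $\TV(r_j,r_{j+1})\le2\eta\ip{r_j}{\widehat F_j}$. By \eqref{eq:moments} and \eqref{eq:nodelay}, the right side has expectation at most $4\eta m$. By convexity,
\begin{equation}
\label{eq:stable}
\TV(\bar p_j,\bar p_{j+1})\le4\eta m\qquad(1\le j\le N).
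\end{equation}

It remains to compare the player's loss with $\sum_j\ip{\bar p_j}{F_j}$. Take $h$ with values in $[0,m]$, as Lemma~\ref{lem:structure} allows. Her total loss is at most $m+\sum_{t>m}\phi(v_t(x_t))$. The action $x_t$ has law $\bar p_j$ in the first $m$ rounds of $J_j$. In the remaining rounds it has law $(\bar p_j+\bar p_{j+1})/2$, because $X_j$ and $X_{j+1}$ are independent of $\xi_j$. Put $\Phi_j(i)=\sum_{t\in J_j,\,t>m}\phi(v_t(i))$. Since $0\le\phi\le1$, \eqref{eq:stable} gives
\begin{equation}
\label{eq:actual}
\E\sum_{t=1}^Tf_t(x_{1:t})\le m+\sum_{j=1}^N\ip{\bar p_j}{\Phi_j}+2\eta Nm^2 .
\end{equation}

Let $t_0=m$, let $t_j=\max J_j$ for $j\ge1$, and let $H_j(i)=h(v_{t_j-m+1}(i),\dots,v_{t_j}(i))$. Summing \eqref{eq:tele} over $t_{j-1}<t\le t_j$ gives $\Phi_j=F_j+H_j-H_{j-1}$. Summation by parts and \eqref{eq:stable} then give
\begin{equation}
\label{eq:parts}
\begin{aligned}
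\sum_{j=1}^N\ip{\bar p_j}{\Phi_j-F_j}
&=\ip{\bar p_N}{H_N}-\ip{\bar p_1}{H_0}+\sum_{j=1}^{N-1}\ip{\bar p_j-\bar p_{j+1}}{H_j}\\
&\le m+4\eta Nm^2 .
\end{aligned}
\end{equation}
Add \eqref{eq:external}, \eqref{eq:actual} and \eqref{eq:parts}. Since $N\le T/m$ and $k\ge2$,
\[
P(T)\le\frac{2\sqrt k}\eta+21\eta mT\sqrt k+2m=13\sqrt{mkT}+2m. \qedhere
\]
\end{proof}

\section{Proofs of results from Section~\ref{sec:hidden}}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
By Lemma~\ref{lem:structure} there is a largest interacting lag $d\le m$. Take $z,a,a',b,b'$ satisfying \eqref{eq:mixed} for this lag. Let $w=z_1\cdots z_{d-1}$ and $W=\{a,a',b,b'\}$, and define
\[
K(y,y')=G(w\,y\,w\,y')-G(w\,y)\qquad(y,y'\in W).
\]
The left side of \eqref{eq:mixed} is a difference of two changes made at position $0$. By $(\star)$ and the maximality of $d$, it does not depend on the entries after position $d$. It is also a difference of two changes made at position $d$, so it does not depend on the entries before position $0$. Therefore
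\begin{equation}
\label{eq:Kmixed}
K(a,b)-K(a,b')-K(a',b)+K(a',b')\ne0 .
\end{equation}

Place the word $w\,y_1\cdots w\,y_n$ so that $y_s$ is at position $sd$. For $s\ge2$, appending $w\,y_s$ to the preceding part rewrites positions $(s-1)d+1,\dots,sd$. These are at distance more than $d$ from all positions up to $(s-2)d$. By $(\star)$, the resulting change in $G$ is $K(y_{s-1},y_s)$. Hence
\[
G(w\,y_1\cdots w\,y_n)=G(w\,y_1)+\sum_{s=2}^nK(y_{s-1},y_s).
\]
The left side differs from $L(y)-(T-m)\phi(e)$ only through the $2m$ windows ending at $1,\dots,m$ and $T+1,\dots,T+m$. The difference is therefore at most $2m$ in absolute value.

Subtracting row and column means, write
\[
K(y,y')=\bar K+A_1(y)+A_2(y')+I(y,y'),
\]
where $A_1$ and $A_2$ have mean zero and $I$ has mean zero in each argument. By \eqref{eq:Kmixed}, $I\not\equiv0$. With $A=A_1+A_2$,
\[
\sum_{s=2}^nK(y_{s-1},y_s)=(n-1)\bar K+A_1(y_1)-A_1(y_n)+\sum_{s=2}^nM(y_{s-1},y_s).
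\]
The claim follows with $L_0=(T-m)\phi(e)+(n-1)\bar K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $\cF_s$ be generated by the player's random seed, $\rho_{1:s}$ and $y_{1:s}$. Then $x_{s+1}$ is $\cF_s$-measurable, and the labels after time $s$ are independent of $\cF_s$. If $\rho_s\in\{1,4\}$, then $y_s$ is conditionally uniform. Since $\E_bM(a,b)=0$,
\[
\E\bigl[M(y_{s-1},y_s)\mid\cF_{s-1},\rho_s\bigr]=\theta_s\,\omega(y_{s-1}).
\]
We sum the expectation of the right side over the cases of Definition~\ref{def:opponent}.

Given $\cF_{s-2}$, the event $(\rho_{s-1},\rho_s)=(4,5)$ has probability $1/25$. On this event $y_{s-1}$ is uniform, while $x_{s-1}$ is already determined. This case therefore contributes
\begin{equation}
\label{eq:losspart}
\frac{\epsilon\gamma}{50}\,\E\lambda_{s-1}(x_{s-1})=\kappa\,\E\lambda_{s-1}(x_{s-1})
\end{equation}
at time $s$. A player who never switches has no other contribution, which proves the second assertion.

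Now let $B_s=\{(\rho_{s-1},\rho_s)=(1,2)\}$ with $2\le s<n$. The first case contributes $\E[\one_{B_s}\epsilon\chi_s\omega(y_{s-1})]$ at time $s$. At time $s+1$, the second case contributes
\[
\E\left[\one_{B_s}\one[\rho_{s+1}=3]\,\epsilon\chi_s\psi(y_{s-1})\frac{\omega(y_s)}{q_s(y_s)}\right]
=\E\left[\one_{B_s}\epsilon\chi_s\psi(y_{s-1})\frac\gamma5\right].
\]
Here we averaged first over $\rho_{s+1}$ and then over $y_s$, which has density $q_s$. Since $\omega+\gamma\psi/5\equiv\gamma$, the two contributions add up to
\begin{equation}
\label{eq:switchpart}
\epsilon\gamma\,\Prob(B_s,\ \chi_s=1)=\frac{\epsilon\gamma}5\,\Prob(\rho_{s-1}=1,\ \chi_s=1).
\end{equation}

Given $\cF_{s-2}$, the decision $\chi_s$ is a function of $y_{s-1}$ alone, because the player does not see $\rho_{s-1}$. Let $\alpha$ be the fraction of elements of $W$ after which she switches. Every density is at most $2$, so
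\[
\Prob(\chi_s=1\mid\cF_{s-2})\le2\alpha,
\qquad\text{whereas}\qquad
\Prob(\rho_{s-1}=1,\ \chi_s=1\mid\cF_{s-2})=\alpha/5 .
\]
Thus \eqref{eq:switchpart} is at least $\kappa\,\E\chi_s$. Sum this bound and \eqref{eq:losspart} over $s$. The terms left over are the first case at time $n$, $\kappa\,\E\chi_n$ and $\kappa\,\E\lambda_n(x_n)$. Their total size is at most $\epsilon\|\omega\|_\infty+2\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Define
\[
\delta(a,b,c)=\epsilon\bigl(I(a,b)+\psi(a)I(b,c)\bigr).
\]
Then $|\delta|\le1/4$. The average of $\delta$ over $a$ is zero, its average over $b$ is zero, and its average over $c$ is $\epsilon I(a,b)$.

Draw labels $\rho_{1:n}$ as in Definition~\ref{def:opponent}. Call an interval of positions a \emph{segment} if its labels read $123$, or read $12$ with no $3$ immediately following, or read $45$. Segments are disjoint. Given the labels, we draw the functions independently on different segments and on the remaining positions, as follows.

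\emph{A segment $123$ starting at $s$.} Choose a uniformly random map $\sigma:[k]\to\{0,1\}$. Independently, draw $(a_0,a_1,b_0,b_1,c)\in W^5$ with density
\[
1+2\delta(a_0,b_1,c)+2\delta(a_1,b_0,c).
\]
This function is nonnegative and has mean one. Set
\[
Y_s(i)=a_{\sigma(i)},\qquad Y_{s+1}(i)=b_{\sigma(i)},\qquad Y_{s+2}(i)=c .
\]
By the first two averaging properties of $\delta$, the triple $(a_l,b_{l'},c)$ is uniform if $l=l'$ and has density $1+2\delta$ if $l\ne l'$. Two distinct actions have different images under $\sigma$ with probability $1/2$. So for any fixed actions $x_s,x_{s+1},x_{s+2}$, the three values selected have density
\begin{equation}
\label{eq:d123}
1+\chi_{s+1}\,\delta(y_s,y_{s+1},y_{s+2}).
\end{equation}

\emph{A segment $12$ starting at $s$.} Use the same construction and discard $c$. For fixed actions, the two values selected have density
\begin{equation}
\label{eq:d12}
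1+\epsilon\chi_{s+1}I(y_s,y_{s+1}).
\end{equation}

\emph{A segment $45$ starting at $s$.} Let the bits $\sigma(i)$ be independent with means $\lambda_s(i)$. Independently, draw $(a_0,a_1,b)\in W^3$ with density $1+\frac\epsilon2I(a_1,b)$. Set $Y_s(i)=a_{\sigma(i)}$ and $Y_{s+1}(i)=b$. The pair $(a_0,b)$ is uniform. So for fixed actions, the two values selected have density
\begin{equation}
\label{eq:d45}
1+\tfrac\epsilon2\lambda_s(x_s)I(y_s,y_{s+1}).
\end{equation}

\emph{Any other position.} Let $Y_s$ be a constant function with a uniformly random value.

In Definition~\ref{def:opponent} we have $q_s\equiv1$ outside the segments and at the first position of each segment. The products of the factors $q_s(y_s)$ over the three kinds of segment are exactly \eqref{eq:d123}, \eqref{eq:d12} and \eqref{eq:d45}. Hence, for all fixed $x\in[k]^n$ and $y\in W^n$,
\begin{equation}
\label{eq:path}
\Prob\bigl(Y_s(x_s)=y_s\text{ for all }s\mid\rho_{1:n}\bigr)=|W|^{-n}\prod_{s=1}^nq_s(y_s),
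\end{equation}
where the $q_s$ are computed from $\rho$, $x$ and $y$.

Finally, consider an adaptive player and condition on her random seed. For $y\in W^n$, let $x(y)$ be the actions she takes when she is shown $y$. Under $\pi_\lambda$ she observes $y$ if and only if $Y_s(x_s(y))=y_s$ for all $s$. Given the labels, this has probability \eqref{eq:path} with $x=x(y)$. By the chain rule, that is also the conditional probability that the reacting opponent shows her $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a player for the composite game with value feedback. Consider adversaries who set $v_{sd}=Y_s$ for $s\le n$, and who in every other round give all actions the frozen value prescribed by Lemma~\ref{lem:chain}. The frozen rounds reveal nothing, and the actions taken in them affect nothing. The player therefore induces a strategy for the $n$ free rounds.

This strategy gives an algorithm for bandits with switching costs. The algorithm plays the proposed action $x_s$ and observes $\lambda_s(x_s)$. It then draws $\rho_s$ and $y_s$ according to Definition~\ref{def:opponent} and passes $y_s$ to the strategy. This is possible because $q_s$ uses $\lambda$ only through $\lambda_{s-1}(x_{s-1})$. Let $R(\lambda)$ be the expression in braces in \eqref{eq:switch} for this algorithm, so that $\sup_\lambda R(\lambda)\ge S(k,n)$.

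Now fix $\lambda$ and draw $Y\sim\pi_\lambda$. Let $y$ be the values obtained by the player, and let $y^i=(Y_s(i))_{s\le n}$. The policy regret averaged over $Y$ is
\[
\E L(y)-\E\min_iL(y^i)\;\ge\;\E L(y)-\min_i\E L(y^i)\;\ge\;\kappa R(\lambda)-C_g .
\]
The last step applies Lemma~\ref{lem:chain}, Theorem~\ref{thm:realize} and Lemma~\ref{lem:cost}, both to the player and to each constant action. Some realization of $Y$ has policy regret at least this average. Taking the supremum over $\lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
By Theorem~\ref{thm:main}, proved below, and Lemma~\ref{lem:structure}, the function $g$ is hard if and only if some lag interacts. In particular, additive functions are not hard.

For (a), suppose that no lag interacts. Only one window contains both positions $0$ and $m$, so the mixed differences of $g$ in its first and last arguments vanish. If $m=1$ or $g$ is symmetric, the same holds for every pair of arguments. Changing one argument at a time shows that $g$ is additive.

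For (b), an affine $u$ makes $g$ additive. Conversely, suppose that no lag interacts, and let $j<j'$ be the first and last indices of nonzero coefficients. At lag $j'-j$, only one window gives both positions a nonzero coefficient. So the mixed differences of $g$ in arguments $j$ and $j'$ vanish. Every interior point of the range of the sum is attained in $(0,1)^{m+1}$. Near each such point we thus have $u(r+\tau)-2u(r)+u(r-\tau)=0$ for all nearby $r$ and all small $\tau$. Being continuous, $u$ is locally affine in the interior of the range, and hence affine on the range.

For (c), use $\max(b,c)=b+c-\min(b,c)$. Then \eqref{eq:tele} holds with $\phi(z)=z$ and $h(a,b)=(\min(a,b)+b)/2$. The mixed difference of $g$ in its first two arguments over $\{0,1\}$ is $1/2$, so $g$ is not additive.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $g$ is telescoping. By Lemma~\ref{lem:structure}, every action sequence satisfies
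\begin{equation}
\label{eq:close}
\Bigl|\sum_{t=1}^Tf_t(x_{1:t})-\sum_{t=m+1}^T\phi(v_t(x_t))\Bigr|\le m .
\end{equation}
If $\phi$ is constant, then $P(T)\le2m$ for every player. An adversary who uses a single value gives $P(T)=0$. This proves (i).

If $\phi(a)\ne\phi(a')$, restrict the values to $\{a,a'\}$. Observing a value is then the same as observing a binary loss. By Theorem~\ref{thm:known}(a), the regret for the losses $\phi(v_t(i))$ over all $T$ rounds can be forced to be at least $\beta|\phi(a)-\phi(a')|\sqrt{kT}$. Dropping the first $m$ rounds and applying \eqref{eq:close} to the player and to the comparator loses at most $3m$. With Theorem~\ref{thm:easy}, this proves (ii).

Suppose that $g$ is not telescoping. Since $T\ge3mk$ and $d\le m$, the number $n=\lfloor T/d\rfloor$ satisfies $n\ge\max(k,6)$ and $T/(2m)\le n\le T$. The lower bound in (iii) follows from Theorem~\ref{thm:hard} and Theorem~\ref{thm:known}(b).

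For the upper bound, split the rounds into $N=\lceil T/\tau\rceil$ batches of length at most $\tau$, and play a single action $X_j\sim r_j$ throughout batch $j$. Let $D_j(i)\in[0,\tau]$ be the loss of playing $i$ in that batch, given the actual earlier actions. Apply Lemma~\ref{lem:inf} to the conditionally unbiased estimates $\one[X_j=i]D_j(i)/r_j(i)$. For every $i$,
\[
\E\sum_{j=1}^N\bigl(D_j(X_j)-D_j(i)\bigr)\le\frac{2\sqrt k}\eta+\eta N\tau^2\sqrt k=3\tau\sqrt{kN}
\]
when $\eta=1/(\tau\sqrt N)$. The quantity $D_j(i)$ is within $m$ of the loss that the constant action $i$ suffers in that batch. Hence $P(T)\le3\tau\sqrt{kN}+mN$. Choosing $\tau=\lceil(m^2T/k)^{1/3}\rceil$ gives the stated bound.
\end{proof}

\subsection{Auxiliary results}

The first result is the standard bound for INF in its mirror descent form \citep{ab09,abl14}.

\begin{lemma}
\label{lem:inf}
Let $r_1$ be uniform on $[k]$, and let $r_{j+1}$ be obtained from $r_j$ by the update in \eqref{eq:update}, with arbitrary vectors $\ell_j\in[0,\infty)^k$ in place of $\widehat F_j$. Then for every $i$,
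\[
\sum_{j=1}^N\ip{r_j}{\ell_j}-\sum_{j=1}^N\ell_j(i)\le\frac{2\sqrt k}\eta+\eta\sum_{j=1}^N\sum_{l=1}^kr_j(l)^{3/2}\ell_j(l)^2 .
\]
\end{lemma}

\begin{proof}
The update is mirror descent on the simplex with regularizer $-2\sum_l\sqrt{r(l)}$. Its Bregman divergence is
\[
D(r,r')=\sum_l\bigl(\sqrt{r(l)}-\sqrt{r'(l)}\bigr)^2\big/\sqrt{r'(l)} .
\]
The mirror descent inequality bounds $\eta$ times the left side of the claim by $D(\mathbf e_i,r_1)+\sum_jD(r_j,\tilde r_j)$. Here $\mathbf e_i$ is the $i$-th unit vector and $\tilde r_j(l)^{-1/2}=r_j(l)^{-1/2}+\eta\ell_j(l)$. Direct substitution gives $D(\mathbf e_i,r_1)=2\sqrt k-2$ and
\[
D(r_j,\tilde r_j)=\sum_l\frac{\eta^2r_j(l)^{3/2}\ell_j(l)^2}{1+\eta\sqrt{r_j(l)}\,\ell_j(l)}\le\eta^2\sum_lr_j(l)^{3/2}\ell_j(l)^2. \qedhere
\]
\end{proof}

We use two published lower bounds without proof.

\begin{theorem}
\label{thm:known}
There is an absolute constant $\beta>0$ such that the following hold for all $k\ge2$.
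\begin{enumerate}
\item[(a)] \textup{\citep{acfs02}} For $T\ge k$ and every bandit algorithm, there is a sequence of loss vectors in $\{0,1\}^k$ on which the expected regret is at least $\beta\sqrt{kT}$.
\item[(b)] \textup{\citep{ddkp14a}} For $n\ge\max(k,6)$, we have $S(k,n)\ge\beta k^{1/3}n^{2/3}/\log n-1$.
\end{enumerate}
\end{theorem}

The term $-1$ in (b) allows for our convention that the first action is not counted as a switch.

\section{Simple example of a hidden switching cost}
\label{sec:example}

Let $V=\{0,1\}$, $m=1$ and $g(a,b)=\min(a,b)=ab$. With $e=0$ we have $d=1$ and $K=g$. Write $\hat a=2a-1$. Then
\[
A(b)=\frac{\hat b}2,\qquad I(a,b)=\frac{\hat a\hat b}4,\qquad
\omega(a)=\frac{\hat a}8+\frac1{16},\qquad\gamma=\frac1{16}.
\]
The first tilt makes the value after a switch more likely to agree with the value before it. This hurts a player who has just seen $1$, since $\omega(1)=3/16$. It helps a player who has just seen $0$, since $\omega(0)=-1/16$. With this tilt alone she could profit by switching only after zeros.

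Here $\psi(a)=-10\hat a$ and $\epsilon=1/11$. After a switch away from the value $0$, the second tilt makes the next two values more likely to agree with each other. After a switch away from $1$, it makes them less likely to agree. The combined charges are $\epsilon$ times
\[
\omega(0)+\frac{\gamma\psi(0)}5=-\frac1{16}+\frac18=\frac1{16}
\qquad\text{and}\qquad
\omega(1)+\frac{\gamma\psi(1)}5=\frac3{16}-\frac18=\frac1{16}.
\]
So a switch at a pair of positions labeled $(1,2)$ has the same positive expected cost whichever value the player has seen.

\end{document}
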